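\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{times}

\renewcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\tb}{\rhd}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Dom}{\mathit{Dom}}

\title{Equilibria in Strategic Candidacy with Majority Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a candidacy game, each candidate ranks the possible winners, with herself first, and decides whether to run. Lang, Maudet, Polukarov and Cohen-Hadria proved that under the Copeland rule, with a fixed tie-breaking order, a pure Nash equilibrium exists if the number of voters is odd, or if a tied pairwise contest earns no point. They asked what happens when a tie earns $\alpha>0$ points. We answer this question for every $\alpha\in[0,1]$, every number $n$ of voters and every number $m$ of candidates: an equilibrium is guaranteed if and only if $\alpha=0$, or $n$ is odd, or $n=2$, or $m\le 4$, or $\alpha=1$ and $m=5$. For $0<\alpha<1$, we extend their theorem to all profiles in which each candidate is tied with at most one other, and show that it fails with two ties per candidate. For every fixed rational $\alpha\in(0,1]$ and every fixed even $n\ge 4$, deciding whether an equilibrium exists is NP-complete. We also show that, among the rules that add up an odd, nondecreasing, nonzero function of the majority margins, only Copeland guarantees an equilibrium for all odd electorates.
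\end{abstract}

\section{Introduction}

The result of an election depends on who takes part in it. A candidate with no hope of winning may still decide the winner by entering or withdrawing, and if she cares who wins, she has a reason to use this power. The candidates then play a game among themselves. We would like a voting rule to give this game a pure Nash equilibrium, that is, a list of running candidates that nobody wants to leave or to join.

The game was introduced by Dutta, Jackson and Le Breton~\cite{DJL01,DJL02}. Later work has added strategic voters~\cite{BC15} and campaign costs~\cite{OEPR15}, and has examined the complexity of reaching an equilibrium under plurality~\cite{PORKJ15}. The existence question for common voting rules was taken up by Lang, Maudet, Polukarov and Cohen-Hadria~\cite{LMPC13}; the journal version~\cite{LMPC25} concentrates on equilibria that elect the same winner as the full election. Most of the rules they examine admit games without equilibria. Their main positive result is that the Copeland rule has no such game, for any number of candidates, when the number of voters is odd~\cite[Proposition~9]{LMPC13}.

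With an even number of voters, two candidates can be tied, and in a small committee this is common. One must then choose the number $\alpha\in[0,1]$ of points that a tie is worth. This gives the rule Copeland$^\alpha$~\cite{FHHR09}. The usual choice is $\alpha=\frac12$, and $\alpha=1$ gives the Llull rule. Lang et al.\ observe that their theorem survives when $\alpha=0$ or when no tie occurs, and they leave the other variants open~\cite[Section~5.1]{LMPC13}. They also ask which rules guarantee an equilibrium, and how hard it is to decide whether one exists. To our knowledge, the question about Copeland$^\alpha$ has remained open.

We settle it in their model, where voters are sincere, each candidate ranks herself first, and equal scores are separated by a fixed priority order. Our results are the following.
\begin{enumerate}
\item With $n$ voters and $m$ candidates, Copeland$^\alpha$ guarantees an equilibrium exactly when $\alpha=0$, or $n$ is odd, or $n=2$, or $m\le4$, or $\alpha=1$ and $m=5$ (Theorem~\ref{thm:classification}).
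\item For $0<\alpha<1$ and any $n$ and $m$, an equilibrium exists as soon as each candidate is tied with at most one other. It can be chosen without knowing the candidates' preferences. The bound of one tie is best possible (Theorem~\ref{thm:onetie}).
\item For each rational $\alpha\in(0,1]$ and each even $n\ge4$, deciding existence is NP-complete (Theorem~\ref{thm:np}). When $\alpha=0$, $n$ is odd or $n=2$, an equilibrium can be found in polynomial time.
\item Among the rules that add up an odd, nondecreasing, nonzero function of the majority margins, a family that contains both Borda and Copeland, Copeland is the only one that guarantees an equilibrium for all odd electorates (Theorem~\ref{thm:unique}).
\end{enumerate}
None of the proofs relies on computer search.

Two earlier hardness results are close to ours. Faliszewski et al.~\cite{FHHR09} show that control by adding an unlimited number of candidates is NP-hard for rational $0<\alpha<1$. Like them, we use the three possible values of a contest to make the choice of running candidates hard, but we must also exclude equilibria with every other winner. Cechl\'arov\'a et al.~\cite{CRSSW} prove that equilibrium existence is NP-complete for Copeland$^\alpha$ in \emph{nomination} games, with a constant number of voters. There the players are parties, each of which must field exactly one candidate and cares only about its own success, so the game is a different one.

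Section~\ref{sec:model} fixes the notation. Sections~\ref{sec:five} and~\ref{sec:six} locate the smallest games without equilibria, for $0<\alpha<1$ and for $\alpha=1$. Section~\ref{sec:more} gives the existence results for any number of candidates and completes the classification. Section~\ref{sec:complexity} deals with complexity, and Section~\ref{sec:conclusions} concludes. Two case analyses are deferred to Appendix~A.

\section{Model and preliminaries}\label{sec:model}

\subsection{Voting rules}

Let $X$ be a set of $m$ potential candidates. A profile consists of $n$ votes, each a linear order on $X$. The \emph{margin} $\mu(x,y)$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. For $x\neq y$, we say that $x$ \emph{beats} $y$, written $x\to y$, if $\mu(x,y)>0$, and that they are \emph{tied}, written $x\sim y$, if $\mu(x,y)=0$. The relation $\to$ is the \emph{majority graph}. We put
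\[
\Out(x)=\{y: x\to y\},\qquad \In(x)=\{y: y\to x\},\qquad \Dom(x)=\Out(x)\cup\{x\}.
\]

Suppose that the candidates in $Y\subseteq X$ run. The Copeland$^\alpha$ \emph{score} of $x\in Y$ is her number of wins in $Y$ plus $\alpha$ times her number of ties in $Y$. A linear priority order $\tb$ on $X$ is fixed, and the winner of $Y$ is the candidate of highest priority among those of highest score. We write $Y\mapsto x$ when $x$ wins $Y$. A candidate who beats all other members of $Y$ wins $Y$, for every $\alpha$.

For $\alpha>0$, let $\beta=(1-\alpha)/\alpha$. If $x$ has $w$ wins and $d$ defeats in $Y$, her \emph{net score} is
\[
\sigma_Y(x)=\beta w-d .
\]
Her score equals $\alpha(|Y|-1+\sigma_Y(x))$, so scores and net scores rank the members of $Y$ in the same way. In particular, the Llull rule ($\beta=0$) elects a candidate with fewest defeats. If some member of $Y$ is unbeaten in $Y$, it elects the unbeaten member of highest priority.

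\subsection{Strategic candidacy}

In a \emph{candidacy game}, each candidate $x$ also has a linear order $\succ_x$ on $X$, with herself at the top. A \emph{state} is a set $Y\subseteq X$ of running candidates, and its outcome is its winner. Everybody regards the empty state as the worst outcome. We write $Y+x$ and $Y-x$ for $Y\cup\{x\}$ and $Y\setminus\{x\}$, and we write small states without braces.

An \emph{improving move} is the entry or withdrawal of one candidate who prefers the new outcome to the old one. A state with no improving move is a \emph{(pure) Nash equilibrium}, or NE. The empty state is never an NE and no improving move leads to it, so we ignore it. The current winner never has an improving move.

A state $Y$ with winner $c$ is \emph{rigid} if $c$ also wins $Y+z$ for all $z\notin Y$ and $Y-y$ for all $y\in Y-c$. A rigid state is an NE whatever the candidates' preferences are.

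\subsection{Preliminary results}

The first lemma contains the argument behind the theorem of Lang et al.

\begin{lemma}\label{lem:up}
Let $c$ win $X$. Then $c$ wins every state containing $X\setminus\In(c)$. If $\alpha=0$ or $n$ is odd, then $\Dom(c)$ is rigid.
\end{lemma}
\begin{proof}
Deleting candidates against whom $c$ earns no point leaves her score unchanged and raises no other score. This gives the first claim. If $\alpha=0$ or $n$ is odd, it shows that $c$ wins every state containing $\Dom(c)$. She also wins every subset of $\Dom(c)$ that contains her. \qed
\end{proof}

Counterexamples can be enlarged. For the number of candidates, this is an instance of~\cite[Lemma~1]{LMPC13}.

\begin{lemma}\label{lem:pad}
If Copeland$^\alpha$ has a game without NE with $n$ voters and $m$ candidates, then it has one with $n+2$ voters and $m$ candidates, and one with $n$ voters and $m+1$ candidates. In both cases the tied pairs are unchanged.
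\end{lemma}
\begin{proof}
Adding two opposite votes changes no margin. Next, add a candidate $x$ at the bottom of every vote and extend the candidates' preferences in any way. For nonempty $Y\subseteq X$, the states $Y$ and $Y+x$ have the same winner, so an improving move of the old game from $Y$ is improving from both. From $\{x\}$, any other candidate can join and win. \qed
\end{proof}

To build profiles with four voters we use a standard decomposition technique; see Bachmeier et al.~\cite{BBG19}. A \emph{two-voter graph} is the majority graph of a profile with two votes. For graphs $G$ and $H$ on disjoint vertex sets, $G\mid H$ denotes their disjoint union, and $G\Rightarrow H$ denotes this union together with all edges from $G$ to $H$. In such expressions a vertex or a set of vertices stands for a graph without edges.

\begin{lemma}\label{lem:voters}
If $G$ and $H$ are two-voter graphs, so are $G\mid H$ and $G\Rightarrow H$. An asymmetric graph whose edges can be partitioned into two two-voter graphs on the same vertex set is the majority graph of four votes.
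\end{lemma}
\begin{proof}
Let $g_1,g_2$ and $h_1,h_2$ be votes inducing $G$ and $H$. The concatenations $g_1h_1$, $h_2g_2$ induce $G\mid H$, and $g_1h_1$, $g_2h_2$ induce $G\Rightarrow H$. For the last claim, put the two profiles together; margins add up. \qed
\end{proof}

\section{The first frontier: five candidates}\label{sec:five}

For $0<\alpha<1$, ties do no harm with four candidates. The proof is in Appendix~A.

\begin{proposition}\label{prop:four}
For $0<\alpha<1$, $m=4$ and any $n$, every Copeland$^\alpha$ candidacy game has an NE.
\end{proposition}

With five candidates the guarantee is lost, and one counterexample serves for many rules. Given $f:\mathbb Z\to\mathbb R$, let $r_f$ be the rule that gives $x\in Y$ the score $\sum_{y\in Y-x}f(\mu(x,y))$ and separates equal scores by $\tb$. Copeland$^\alpha$ is obtained when $f$ equals $0$, $\alpha$ and $1$ on negative, zero and positive margins. Borda is obtained from $f(k)=k$.

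\begin{lemma}\label{lem:pentagon}
Let $X=\{1,\dots,5\}$, with indices taken modulo $5$ and $1\tb2\tb3\tb4\tb5$. Consider a profile with $\mu(i,i+1)=k$ and $\mu(i,i+2)=j$ for all $i$. If
\[
f(k)>f(j)\ge f(-j)>f(-k),
\]
then there are candidates' preferences for which the game under $r_f$ has no NE.
\end{lemma}
\begin{proof}
Call the four values $A>a\ge b>B$. The table gives the scores in four kinds of states, in the order in which the members are listed.
\[
\begin{array}{|l|l|}
\hline
\{i,i+1\} & A,\quad B\\
\{i,i+1,i+2\} & A+a,\quad A+B,\quad b+B\\
\{i,i+1,i+3\} & A+b,\quad a+B,\quad a+b\\
\{i,i+1,i+2,i+3\}\ & A+a+b,\quad A+a+B,\quad A+b+B,\quad a+b+B\\
\hline
\end{array}
\]
In each row $i$ has the strictly highest score. In $X$ all scores are equal, so $X\mapsto1$. Since $a\ge b$ and $1\tb3\tb5$, we also have $13\mapsto1$ and $35\mapsto3$.

From each of the twenty states $\{i\}$, $\{i,i+1\}$, $\{i,i+2\}$ and $\{i,i+1,i+2\}$, candidate $i-1$ can join and win. Eleven nonempty states remain. Take the preferences on the left, written vertically. On the right is an improving move from each of these states. Winners are in boldface, and $x+$ and $x-$ mean that $x$ joins and leaves.
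\[
\begin{array}{|ccccc|}
\hline
1&2&3&4&5\\
\hline
1&2&3&4&5\\
3&3&1&1&4\\
5&1&2&5&1\\
2&4&4&3&2\\
4&5&5&2&3\\
\hline
\end{array}
\qquad
\begin{array}{|lcl|lcl|}
\hline
\text{from}\ &\text{move}&\ \text{to}&\ \text{from}&\text{move}&\ \text{to}\\
\hline
\mathbf{1}24 & 5+ &\ 12\mathbf{4}5\ &\ \mathbf{1}234 & 2- &\ 1\mathbf{3}4\\
\mathbf{2}35 & 1+ &\ 123\mathbf{5} &\ \mathbf{2}345 & 1+ &\ \mathbf{1}2345\\
1\mathbf{3}4 & 4- &\ \mathbf{1}3 &\ 1\mathbf{3}45 & 4- &\ 13\mathbf{5}\\
2\mathbf{4}5 & 3+ &\ \mathbf{2}345 &\ 12\mathbf{4}5 & 3+ &\ \mathbf{1}2345\\
13\mathbf{5} & 1- &\ \mathbf{3}5 &\ 123\mathbf{5} & 4+ &\ \mathbf{1}2345\\
 & & &\ \mathbf{1}2345\ & 2- &\ 1\mathbf{3}45\\
\hline
\end{array}
\]
Hence no state is an NE. \qed
\end{proof}

\begin{proposition}\label{prop:five}
For $0<\alpha<1$, there is a Copeland$^\alpha$ candidacy game with five candidates, four voters and no NE. Its majority graph is a directed $5$-cycle, so each candidate has exactly two ties.
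\end{proposition}
\begin{proof}
The votes $12345$, $34512$, $51234$ and $42531$, written from best to worst, give $\mu(i,i+1)=2$ and $\mu(i,i+2)=0$ for all $i$. Lemma~\ref{lem:pentagon} applies because $1>\alpha\ge\alpha>0$. \qed
\end{proof}

The same lemma singles out Copeland among the rules $r_f$ in which one side of a contest gains what the other loses. We use Debord's theorem~\cite{Debord87}: a skew-symmetric integer matrix whose off-diagonal entries all have the same parity is the margin matrix of some profile. The number of voters then has this parity too.

\begin{theorem}\label{thm:unique}
Let $f$ be nondecreasing and not identically zero, with $f(-k)=-f(k)$ for all $k$.
\begin{enumerate}
\item Every candidacy game under $r_f$ with an odd number of voters has an NE if and only if $f$ is constant on the positive odd integers. In that case $r_f$ coincides with Copeland on odd electorates.
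\item Some candidacy game under $r_f$ with an even number of voters has no NE.
\end{enumerate}
In both parts, five candidates suffice for the counterexamples.
\end{theorem}
\begin{proof}
If $f(j)<f(k)$ for some $0\le j<k$ of equal parity, then $f(k)>f(j)\ge f(-j)>f(-k)$. Debord's theorem and Lemma~\ref{lem:pentagon} then give a game without NE, with a number of voters of that parity. Since $f(0)=0$ and $f(k)>0$ for all large $k$, this proves part~2. It also proves the necessity in part~1. If $f$ is constant on the positive odd integers, the constant is positive. So $r_f$ is Copeland when $n$ is odd, and Lemma~\ref{lem:up} applies. \qed
\end{proof}

For $f(k)=k$ we recover the failure of Borda with five candidates, which was found in~\cite{LMPC13} by integer programming.

\section{The second frontier: six candidates}\label{sec:six}

Lemma~\ref{lem:pentagon} does not apply to the Llull rule, which gives the same value to a win and a tie. This rule keeps its guarantee for one more candidate. The proof is in Appendix~A.

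\begin{proposition}\label{prop:llullfive}
For $\alpha=1$, $m=5$ and any $n$, every Copeland$^\alpha$ candidacy game has an NE.
\end{proposition}

\begin{proposition}\label{prop:six}
For $\alpha=1$, there is a Copeland$^\alpha$ candidacy game with six candidates, four voters and no NE. Its majority graph is acyclic.
\end{proposition}
\begin{proof}
Let $a\tb b\tb c\tb d\tb e\tb f$, and let the edges be
\[
f\to c,\quad f\to d,\quad e\to b,\qquad c\to e,\quad d\to a.
\]
By Lemma~\ref{lem:voters}, the first three edges form a two-voter graph and so do the last two, so four voters suffice. Let $d$ rank $a$ last, let $e$ rank $b$ last, and let $e\succ_c f$ and $d\succ_f e$. As the graph is acyclic, each state $Y$ is won by its unbeaten member of highest priority.

If $a$ wins $Y$, then $d\notin Y$, and $d$ gains by joining because $a$ then loses. The same holds for $b$ and $e$. Suppose that neither $a$ nor $b$ wins $Y$. If $d\notin Y$, then $a\notin Y$, and $a$ can join and win. If $d\in Y$ and $e\notin Y$, then $b\notin Y$, and $b$ can join and win.

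There remains the case $d,e\in Y$. According as $Y\cap\{c,f\}$ is $\emptyset$, $\{c\}$, $\{c,f\}$ or $\{f\}$, the winner is $d$, $c$, $f$ or $e$. The moves $c+$, $f+$, $c-$ and $f-$, respectively, are improving. \qed
\end{proof}

\section{More candidates}\label{sec:more}

\subsection{A positive result: one tie per candidate}

We now extend the theorem of Lang et al.\ from profiles without ties to profiles whose tied pairs are disjoint. Their equilibrium is $\Dom(c)$, where $c$ wins the full election. With ties, an entry into $\Dom(c)$ may hand the victory to a candidate $u$ whom $c$ beats. We then pass to $\Dom(u)$, and show that this process moves upwards in the priority order.

\begin{theorem}\label{thm:onetie}
Let $0<\alpha<1$, and let $n$ and $m$ be arbitrary. If each candidate is tied with at most one other, then the Copeland$^\alpha$ candidacy game has a rigid state, and hence an NE. This state can be taken to be $X\setminus\In(c)$, where $c$ wins $X$, or $\Dom(v)$ for some $v\in X$.

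For every even $n\ge4$ and every $m\ge5$, there is a game without NE in which each candidate is tied with at most two others.
\end{theorem}
\begin{proof}
The last sentence follows from Proposition~\ref{prop:five} and Lemma~\ref{lem:pad}.

Let $q=|\Out(c)|$. The score of any $x$ in $X$ is $|\Out(x)|$ or $|\Out(x)|+\alpha$. Since $\alpha<1$, no candidate has more than $q$ wins.

Put $W=X\setminus\In(c)$ and suppose that $W$ is not rigid. By Lemma~\ref{lem:up}, there is $y\in W-c$ such that $W-y$ is won by some $t\ne c$. In $W-y$, candidate $c$ has no defeat and at most one tie. Since $\alpha>0$, she scores more than anyone who has a defeat there. So $t$ has no defeat in $W-y$, and therefore $t\sim c$. Both $c$ and $t$ beat all other members of $W-y$. Their scores in $W-y$ are thus equal, and $t\tb c$.

We now have $W=\Dom(c)+t$, and $t$ beats the $q-1$ members of $\Out(c)-y$. The score of $c$ in $X$ is $q+\alpha$, and $c$ wins $X$. Hence
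\begin{equation}\label{eq:notie}
\text{a candidate with $q$ wins and priority over $c$ has no tie.}
\end{equation}
In particular $\Out(t)=\Out(c)-y$. As the only tie of $t$ is with $c$, every member of $\In(c)$ beats $t$.

Call a candidate $v$ \emph{safe} if $|\Out(v)|=q$ and no $z\notin\Dom(v)$ wins $\Dom(v)+z$. Note that if $|\Out(v)|=q$ and $z$ has at most $q-1$ wins in $\Dom(v)+z$, then $z$ does not win this state: her score is at most $q-1+\alpha$, while that of $v$ is at least $q$.

Candidate $c$ is safe. Indeed, a candidate outside $\Dom(c)$ is either $t$, who has only $q-1$ wins, or a member of $\In(c)$, one of whose wins is against $t\notin\Dom(c)$.

Let $v$ be the safe candidate of highest priority. By~\eqref{eq:notie}, either $v=c$ or $v$ has no tie. We claim that $\Dom(v)$ is rigid. Candidate $v$ wins $\Dom(v)$, and still wins after any other member withdraws. Suppose that some $u\ne v$ wins $\Dom(v)+z$, where $z\notin\Dom(v)$. Since $v$ is safe, $u\in\Out(v)$. In this state $u$ has $q+1$ opponents and loses to $v$, so she scores at most $q$, whereas $v$ scores at least $q$. Hence $u\tb v$, and $u$ beats all her $q$ opponents other than $v$. She can have no further win in $X$, so
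\[
|\Out(u)|=q\qquad\text{and}\qquad \Dom(u)=\Dom(v)-v+z .
\]

We show that $u$ is safe. Let $x\notin\Dom(u)$. If $x=v$, then $\Dom(u)+x=\Dom(v)+z$, which $u$ wins. Otherwise $x\notin\Dom(v)$, so $x\to v$ or $x\sim v$. If $x\to v$, one of the wins of $x$ is against $v\notin\Dom(u)$. If $x\sim v$, then $v=c$ and $x=t$. In both cases $x$ has at most $q-1$ wins in $\Dom(u)+x$, and does not win this state. Thus $u$ is safe and $u\tb v$, contrary to the choice of $v$. \qed
\end{proof}

\subsection{Transitive majority graphs}

Any number of ties can be allowed when the relation $\to$ is transitive. This is always the case with two voters, since $x\to y$ then means that both prefer $x$ to $y$.

\begin{proposition}\label{prop:transitive}
For every $\alpha\in[0,1]$, if the majority graph is transitive, then the Copeland$^\alpha$ candidacy game has a rigid state with the same winner as $X$.
\end{proposition}
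\begin{proof}
For $\alpha=0$, use Lemma~\ref{lem:up}. For $0<\alpha<1$, let $c$ have the highest priority among the candidates with most wins. By transitivity $c$ is unbeaten. In every state $Y\supseteq\Dom(c)$ we have $\sigma_Y(c)=\beta|\Out(c)|$ and $\sigma_Y(x)\le\beta|\Out(x)|$ for all $x\in Y$. Since $\beta>0$, $c$ wins $Y$, and so $\Dom(c)$ is rigid.

For $\alpha=1$, let $U$ be the set of candidates who are unbeaten in $X$, and let $c$ be its member of highest priority. Then $c$ wins $X$ and every subset of $U$ that contains her. By transitivity, each $z\notin U$ is beaten by a member of $U$, so $c$ wins $U+z$. Hence $U$ is rigid. \qed
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:classification}
Let $\alpha\in[0,1]$ and $n,m\ge1$. Every Copeland$^\alpha$ candidacy game with $n$ voters and $m$ candidates has an NE if and only if at least one of the following holds:
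\[
\alpha=0;\qquad n\text{ is odd};\qquad n=2;\qquad m\le4;\qquad \alpha=1\text{ and }m=5.
\]
\end{theorem}
\begin{proof}
The first three conditions suffice by Lemma~\ref{lem:up} and Proposition~\ref{prop:transitive}. The last two suffice by Propositions~\ref{prop:four} and~\ref{prop:llullfive}, since Lemma~\ref{lem:pad} would enlarge any counterexample with fewer candidates. If all five conditions fail, then $n\ge4$ is even, and either $0<\alpha<1$ and $m\ge5$, or $\alpha=1$ and $m\ge6$. Apply Lemma~\ref{lem:pad} repeatedly to Proposition~\ref{prop:five} or Proposition~\ref{prop:six}. \qed
\end{proof}

\section{Complexity of equilibrium existence}\label{sec:complexity}

When $\alpha=0$, $n$ is odd or $n=2$, the proofs above construct an NE in polynomial time. In all other cases, even deciding existence is hard.

\begin{theorem}\label{thm:np}
Fix a rational $\alpha\in(0,1]$ and an even $n\ge4$. Deciding whether a Copeland$^\alpha$ candidacy game with $n$ voters has an NE is NP-complete.
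\end{theorem}

A state can be checked by computing $m+1$ outcomes, so the problem is in NP. Since opposite votes cancel, it is enough to prove hardness for $n=4$.

We reduce from satisfiability of CNF formulas in which each variable occurs at most three times, which is NP-complete~\cite{Tovey84}. A \emph{conflict} is a pair of occurrences of complementary literals. A formula is satisfiable if and only if some set $S$ of occurrences meets every clause and contains no conflict. We call such a set a \emph{solution}.

\subsection{Blocks}

To keep a candidate from winning in any equilibrium, we replace her by a set of clones, in the sense of Tideman~\cite{Tideman87}, who play a game without NE among themselves. Call $M\subseteq X$ a \emph{block} if
\begin{itemize}
\item each candidate outside $M$ beats all members of $M$, or is tied with all, or is beaten by all;
\item the game restricted to $M$ has no NE;
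\item each member of $M$ prefers every candidate outside $M$ to every other member of $M$.
\end{itemize}

\begin{lemma}\label{lem:block}
Under Copeland$^\alpha$, the winner of an NE does not belong to a block.
\end{lemma}
\begin{proof}
The running members of a block $M$ all earn the same number of points outside $M$. So if a member of $M$ wins a state $Y$, she also wins $Y\cap M$. Let $w\in M$ win $Y$. In the restricted game, some $x\in M-w$ has an improving move from $Y\cap M$, leading to a winner $w'\succ_x w$. Let $x$ make the same move from $Y$. The new winner is $w'$ or lies outside $M$, and $x$ prefers either to $w$. \qed
\end{proof}

In both reductions we first build a majority graph of four votes, and then \emph{expand} some of its vertices. An expanded vertex is replaced by a fresh copy of the game of Proposition~\ref{prop:five} (if $\alpha<1$) or of Proposition~\ref{prop:six} (if $\alpha=1$). For $i=1,\dots,4$, its place in the $i$th vote is taken by the $i$th vote of the copy. Priorities and preferences inside the copy are kept, and each member ranks all outsiders between herself and the other members. The copy is then a block, with the same relations to the outside as the vertex it replaces, and we give it the name of that vertex. There are still four voters.

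\subsection{The case $0<\alpha<1$}

Let $\ell=2+\lceil1/\beta\rceil$, so that
\begin{equation}\label{eq:ell}
2\beta+1\le\beta\ell<3\beta+1 .
\end{equation}
The vertices are $c$, $b_0$, $Z$, a set $B$ of $\ell$ further vertices, a vertex $L_o$ for each occurrence $o$, a vertex $K_j$ for each clause $j$, and a vertex $Q_e$ for each conflict $e$. The edges are as follows, and all other pairs are tied:
\begin{itemize}
\item $c$ and $Z$ beat $b_0$ and all of $B$;
\item $K_j$ beats $c$ and all of $B$;
\item $Q_e$ beats $c$, $b_0$ and the two vertices $L_o$ with $o\in e$;
\item $L_o$ beats $K_j$ if $o$ lies in clause $j$.
\end{itemize}

We check that four voters suffice. Let $\mathcal K$ and $\mathcal Q$ be the sets of all $K_j$ and of all $Q_e$. Split the edges into two graphs. The first consists of $((\mathcal Q\Rightarrow c)\mid Z)\Rightarrow b_0$ and, on other vertices, the disjoint stars formed by the edges $L_o\to K_j$. The second consists of $((\mathcal K\Rightarrow c)\mid Z)\Rightarrow B$ and, on other vertices, the edges $Q_e\to L_o$. As each variable occurs at most three times, a component formed by these last edges is a star or has the form $L_1\leftarrow Q\to L_2\leftarrow Q'\to L_3$. The latter graph is induced by the two votes $QL_1Q'L_2L_3$ and $Q'L_3QL_2L_1$. So Lemma~\ref{lem:voters} applies.

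Expand $Z$ and all the $L_o$, $K_j$ and $Q_e$. Give $c$ the highest priority, and let each member of a block rank $c$ last among the candidates outside her block. The remaining priorities and preferences are arbitrary.

\begin{lemma}\label{lem:red1}
This game has an NE if and only if the formula has a solution.
\end{lemma}
\begin{proof}
Let $S$ be a solution. Let $Y$ consist of $c$, $b_0$, $B$ and one member of $L_o$ for each $o\in S$. We show that $Y$ is rigid with winner $c$. In $Y$, and after any single move by a candidate other than $c$, the net score of $c$ is at least $\min\{\beta\ell,\beta(\ell+1)-1\}$, which exceeds $\beta$ by~\eqref{eq:ell}. In these states the members of the blocks $L_o$ have at most one win, and those of $B+b_0$ have none. So only an entrant from $Z$, $K_j$ or $Q_e$ could take the victory from $c$.

An entrant from $Z$ has net score $\beta(\ell+1)$, the same as $c$. After an entry from $K_j$ or $Q_e$, the net score of $c$ is $\beta(\ell+1)-1\ge3\beta$. An entrant from $K_j$ has $\ell+1$ wins and at least one defeat, because $S$ meets clause $j$. An entrant from $Q_e$ has at most three wins, because $e\not\subseteq S$. Since $c$ has the highest priority, she wins in all cases.

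For the converse we use one fact about the $5$-cycle. If $k\ge1$ members of a block run, then one of them, whom we call its \emph{head}, obtains from the contests inside the block a net score $\lambda$ with
\begin{equation}\label{eq:head}
\lambda>-1\qquad\text{and}\qquad\lambda\ge1-k .
\end{equation}
Indeed, for $k\le4$ some running member is unbeaten inside the block, so $\lambda\ge0$; for $k=5$ we have $\lambda=\beta-1$.

Let $Y$ be an NE. By Lemma~\ref{lem:block}, its winner is $c$ or some $b\in B+b_0$. Suppose that it is $b$, who has no win. If $Y$ meets $Z$, then $\sigma_Y(b)\le-1$, and the head of $Z$ has a higher net score. If $Y$ does not meet $Z$, note that all net scores in $Y$ are at most $\sigma_Y(b)\le0$. An entrant from $Z$ raises none of them and obtains at least $\beta$, so she wins. Both cases are impossible, and hence $Y\mapsto c$.

Let $S=\{o:Y\cap L_o\ne\emptyset\}$. Put $p=|Y\cap B|$, and let $\varepsilon$ be $1$ if $b_0\in Y$ and $0$ otherwise. Let $M$ be one of the blocks $K_j$ or $Q_e$. If $Y$ meets $M$, put $Y'=Y$; otherwise obtain $Y'$ by adding one member of $M$ to $Y$. In either case $Y'\mapsto c$, since the entrant would prefer any other winner of $Y'$ to $c$. Let $k=|Y'\cap M|$ and let $h$ be the head of $M$ in $Y'$. As $M$ beats $c$,
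\[
\sigma_{Y'}(c)\le\beta(p+\varepsilon)-k .
\]
If $M=K_j$ and $S$ misses clause $j$, then $h$ has no defeat outside $M$, and~\eqref{eq:head} gives
\[
\sigma_{Y'}(h)\ge\beta(p+1)+1-k>\sigma_{Y'}(c).
\]
If $M=Q_e$ and $e\subseteq S$, then outside $M$ the candidate $h$ has at least $3+\varepsilon$ wins and no defeat, and~\eqref{eq:head} and~\eqref{eq:ell} give
\[
\sigma_{Y'}(h)\ge\beta(3+\varepsilon)+1-k>\beta(\ell+\varepsilon)-k\ge\sigma_{Y'}(c).
\]
Both contradict $Y'\mapsto c$. So $S$ is a solution. \qed
\end{proof}

\subsection{The case $\alpha=1$}

Under the Llull rule wins bring no advantage over ties, so we enforce the conflicts through the candidates' preferences. Number the conflicts $e_1,\dots,e_s$. The vertices are $c$, a vertex $L_o$ for each occurrence, a vertex $K_j$ for each clause, and vertices $Q_i$ and $T_{i,o}$ for $1\le i\le s$ and $o\in e_i$. The edges are as follows:
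\begin{itemize}
\item $L_o$ beats $T_{i,o}$ whenever $o\in e_i$;
\item $L_o$ beats $K_j$ if $o$ lies in clause $j$;
\item $Q_i$ beats $c$, and beats all $Q_{i'}$ and $T_{i',o}$ with $i'<i$.
\end{itemize}
The edges of the first kind form disjoint stars. So do those of the second kind. Those of the third kind share no vertex with the second, and form the graph $H_s$ defined by $H_0=c$ and $H_i=(Q_i\Rightarrow H_{i-1})\mid\{T_{i,o}:o\in e_i\}$. By Lemma~\ref{lem:voters}, four voters suffice.

Expand every vertex except $c$, and let $T_i$ be the union of the two blocks $T_{i,o}$. In the priority order, the blocks $K_j$ come first, then $c$, then $T_1,\dots,T_s$, and then everyone else. A member of $Q_i$ ranks the candidates outside her block with the members of $T_i$ last and $c$ just above them. The remaining choices are arbitrary. The majority graph is acyclic, so each state is won by its unbeaten member of highest priority.

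\begin{lemma}\label{lem:red2}
This game has an NE if and only if the formula has a solution.
\end{lemma}
\begin{proof}
Let $S$ be a solution. Let $Y$ consist of $c$, one member of $L_o$ for each $o\in S$, and one member of every block $T_{i,o}$. Then $c$ wins $Y$. She still wins after another candidate withdraws, and after an entry from a block $L_o$ or $T_{i,o}$. An entrant from $K_j$ is beaten, because $S$ meets clause $j$, and changes nothing either. An entrant from $Q_i$ beats $c$ and all of $T_1,\dots,T_{i-1}$. There is some $o\in e_i\setminus S$, and the running member of $T_{i,o}$ stays unbeaten. So the new winner lies in $T_i$, and the entrant prefers $c$. Hence $Y$ is an NE.

Conversely, let $Y$ be an NE and let $S=\{o:Y\cap L_o\ne\emptyset\}$. By Lemma~\ref{lem:block}, $Y\mapsto c$. So $c$ is unbeaten in $Y$, and $Y$ meets no $Q_i$. Suppose that $S$ misses clause $j$. If $Y$ meets $K_j$, some member of $K_j$ is unbeaten in $Y$ and has priority over $c$. If not, any member of $K_j$ can join and win. Both are impossible. Suppose next that $e_i\subseteq S$, and let a member of $Q_i$ join. Then $c$ and all running members of $T_i$ are beaten, so the entrant prefers the new winner to $c$. This is impossible too, and $S$ is a solution. \qed
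\end{proof}

Both games are built in polynomial time, so Lemmas~\ref{lem:red1} and~\ref{lem:red2} prove Theorem~\ref{thm:np}.

\section{Conclusions}\label{sec:conclusions}

The table shows when Copeland$^\alpha$ guarantees an NE. Its last column gives the complexity of deciding existence for fixed $n$ and fixed rational $\alpha$. The first row is due to Lang et al.~\cite{LMPC13}.

\begin{center}
\begin{tabular}{l|c|c|c|c}
 & \ $m\le4$\ & \ $m=5$\ & \ $m\ge6$\ & \ deciding existence\\ \hline
$\alpha=0$ or $n$ odd & yes & yes & yes & trivial\\
$n=2$ & yes & yes & yes & trivial\\
$0<\alpha<1$, even $n\ge4$\ \ & yes & no & no & NP-complete\\
$\alpha=1$, even $n\ge4$ & yes & yes & no & NP-complete\\ \hline
\end{tabular}
\end{center}

A committee that uses Copeland$^\alpha$ and wants an equilibrium at every size must therefore give no point for a tie. With the customary half point, the guarantee holds up to one tie per candidate and is lost at two.

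We leave two questions open. The proof of Theorem~\ref{thm:onetie} uses $\alpha<1$, and we do not know whether one tie per candidate guarantees an NE under the Llull rule. It would also be interesting to remove the assumption $f(-k)=-f(k)$ from Theorem~\ref{thm:unique}, in particular for rules that give nothing for ties and defeats and reward a win according to its margin.

\section*{Appendix A}

\noindent\textbf{Proposition~\ref{prop:four}.}
\emph{For $0<\alpha<1$, $m=4$ and any $n$, every Copeland$^\alpha$ candidacy game has an NE.}

\begin{proof}
Let $X\mapsto c$. If $c$ has at least two wins, then $\Dom(c)$ is rigid, since any entry leads to $X$.

Suppose that $c$ has at most one win and that some $a$ has at least two. The score of $c$ in $X$ is then at least $2$ and at most $1+2\alpha<2+\alpha$. So $c$ has no defeat, and $a$ has two wins and one defeat. Thus $c\to a$, and the two other candidates are tied with $c$ and beaten by $a$. When either of them joins $ca$, the scores of $c$, $a$ and the entrant are $1+\alpha$, $1$ and $\alpha$. So $ca$ is rigid.

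We may now assume that everyone has at most one win. Call $x$ a \emph{leader} of a state if she has one win and no defeat in it. Leaders have net score $\beta$ and all others have less. So a state that has a leader is won by its leader of highest priority.

\emph{The graph is acyclic.} If it has no edge, $X$ is rigid. Otherwise let $p$ be the second vertex of a longest path. All members of $\In(p)$ are unbeaten in $X$; let $a$ be the one of highest priority. After any entry into $ap$, candidate $a$ is still a leader, and the entrant is a leader only if she lies in $\In(p)$. So $ap$ is rigid.

\emph{The graph is a cycle $1\to2\to3\to4\to1$.} We may assume that $1$ has the highest priority. She wins $123$, $12$, $13$ and $X$, so $123$ is rigid.

\emph{The graph has a cycle $1\to2\to3\to1$.} We may assume that $1\tb2$ and $1\tb3$, so that $123\mapsto1$. The fourth candidate $w$ is unbeaten. The state $12$ is rigid unless $w\to1$, or $w\to2$ and $w\tb1$. In the second case $w2$ is rigid. In the first, $w$ is the only leader of $w12$, of $w1$ and of $X$. So $w12$ is an NE unless $w2\mapsto2$ and $2\succ_1w$. But then $w23$ is an NE: candidate $2$ wins $w23$, $w2$ and $23$, and the entry of $1$ would elect $w$. \qed
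\end{proof}

\noindent\textbf{Proposition~\ref{prop:llullfive}.}
\emph{For $\alpha=1$, $m=5$ and any $n$, every Copeland$^\alpha$ candidacy game has an NE.}

\begin{proof}
Suppose that there is no NE. Let $X\mapsto c$ and $d=|\In(c)|$. Then, for all $x$,
\begin{equation}\label{eq:defeats}
|\In(x)|\ge d,\qquad\text{and}\qquad |\In(x)|\ge d+1\ \text{ if } x\tb c .
\end{equation}
Let $W=X\setminus\In(c)$. By Lemma~\ref{lem:up}, an improving move from $W$ is a withdrawal. So there are $y\in W-c$ and $t$ with $W-y\mapsto t$ and $t\succ_y c$. As $c$ is unbeaten in $W-y$, so is $t$, and $t\tb c$. By~\eqref{eq:defeats}, $\In(t)=\In(c)+y$. In particular $t\sim c$, so the graph has at most nine edges and $d\le1$.

\medskip\noindent\textbf{Case 1: $d=1$.} Let $\In(c)=\{z\}$, so that $\In(t)=\{z,y\}$, and let $e$ be the fifth candidate. We have $\In(z)\subseteq\{y,e\}$ and $\In(y)\subseteq\{c,z,e\}$. The state $cte=W-y$ is won by $t$, and $y$ does not want to join it.

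\smallskip\emph{Step 1: $t\to e$.} Otherwise $t$ beats nobody, so $c$ wins $cye=W-t$ and $X-t$, as well as $W$. Since $cye$ is not rigid, $ce\mapsto e$ or $cy\mapsto y$.
\begin{itemize}
\item If $ce\mapsto e$, then $e\sim c$ and $e\tb c$. Now~\eqref{eq:defeats} gives in turn $\In(e)=\{z,y\}$, $\In(z)=\{y\}$, $\In(y)=\{c\}$, $c\tb y$ and $c\tb z$. So $cy$ is rigid.
\item If $cy\mapsto y$, we get in the same way $\In(y)=\{z,e\}$, $\In(z)=\{e\}$, $\In(e)=\{c\}$, $c\tb e$ and $c\tb z$. Then $t$ wins $X-y$, $ct$ and $te$, so $cte$ is an NE.
\end{itemize}

\emph{Step 2: $X-y\mapsto z$ and $y\to z$.} Candidate $t$ wins $ct$ and $te$. Since $cte$ is not an NE, $t$ does not win $X-y$. Neither does $c$, as both have one defeat there and $t\tb c$.

Suppose that $X-y\mapsto e$. Then $e$ has exactly one defeat in $X-y$, and $e\tb t$. Also $z$ cannot be unbeaten there, so $e\to z$ and $e\tb z$. By~\eqref{eq:defeats}, $\In(e)=\{t,y\}$. In $X-t$, candidate $e$ has one defeat and priority over $c$, while $c$, $y$ and $z$ have the same defeats as in $X$. So $X-t\mapsto e$. Since $e$ also wins $ezc$, $ez$ and $ec$, the state $ezc$ is rigid.

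Hence $X-y\mapsto z$. If $y$ did not beat $z$, then~\eqref{eq:defeats} would give $\In(z)=\{e\}$ and $c\tb z$, and $z$ would not win $X-y$.

\smallskip\emph{Step 3: $X-e\mapsto y$.} In $zct$, candidate $z$ beats the other two, and she still wins if $e$ joins. So $y$ gains by joining, which leads to $X-e$. There $t$ has two defeats and $c$ has one, so the winner is $c$ or $y$. Suppose that it is $c$. Then $c\succ_y z$, and $y$ is beaten in $X-e$, so $c\to y$. Now $c$ wins $X$ and $cty$. She also wins $cyz$, because $t$ beats nobody in $X-e$. The withdrawal of $y$ would elect $z$. So $X-e$ is an NE.

\smallskip\emph{Step 4.} In $yzt$, candidate $y$ beats the other two, and she still wins if $c$ joins. So $y$ does not win $X-c$. Since $z$, $t$ and $e$ are beaten in $X-c$, so is $y$, which means that $e\to y$. In $X-c$, candidate $y$ has one defeat and $t$ has two. The winner is therefore $z$ or $e$, and has exactly one defeat. This winner also wins $ze$: either she beats the other one, or they are tied, both have one defeat in $X-c$, and she has the higher priority.

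If $X-c\mapsto z$, then $z$ wins $zte$, $zt$, $ze$, $X-c$ and $X-y$, so $zte$ is rigid. Hence $X-c\mapsto e$, and $e$ also wins $eyz$, $ey$ and $ez$. Since $eyz$ is not rigid, $e$ does not win $X-t$. As $c$, $y$ and $z$ are beaten in $X-t$, we must have $c\to e$. Thus $e$ has one defeat in $X-t$, as in $X-c$, while $y$ and $z$ have at least as many as in $X-c$. So neither $y$ nor $z$ wins $X-t$, and $X-t\mapsto c$.

Finally, $c$ wins $cye$, $ce$ and $W$. She wins $cy$ too: either $c\to y$, or $\In(y)=\{e\}$ and $c\tb y$ by~\eqref{eq:defeats}. So $cye$ is rigid, a contradiction.

\medskip\noindent\textbf{Case 2: $d=0$.} Here $W=X$ and $\In(t)=\{y\}$. As $y$ does not want to join $X-y$, some $x$ gains by leaving it: $X-y-x\mapsto u$ with $u\succ_x t$. Since $t$ is unbeaten in $X-y-x$, so is $u$, and $u\tb t\tb c$. Since $t$ wins $X-y$, we have $x\in\In(u)\subseteq\{x,y\}$. Let $g$ be the candidate other than $c,t,y,u$. Then $x\in\{c,g\}$ and $t\sim u$.

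\smallskip\emph{Step 1: we may assume that $x=c$.} Suppose that $x=g$. Then $c$, $t$ and $u$ are pairwise tied. In $ctu$, the withdrawal of $c$ or $t$ leaves $u$ the winner, and $g$ does not want to join. So the entry of $y$ changes the winner, which rules out $u\to y$. Thus $u$ beats nobody, and therefore $ctg\mapsto t$ and $X-u\mapsto c$.

In $ctg$, candidate $y$ does not want to join, and neither the entry of $u$ nor the withdrawal of $g$ changes the winner. So $c$ gains by leaving: $tg\mapsto g$ and $g\succ_c t$. As $u$ is beaten by $g$ and beats nobody, $g$ also wins $tug=X-y-c$. We can therefore choose $(c,g)$ in place of $(x,u)$.

From now on $c\to u$, $\In(u)\subseteq\{c,y\}$, $tug\mapsto u$ and $u\succ_c t$. Note that $ctu\mapsto t$.

\smallskip\emph{Step 2: $\In(y)=\{g\}$ and $y\tb c$.} The state $tu$ is won by $u$. Candidate $c$ does not want to join it, and the entry of $g$ changes nothing. So the entry of $y$ changes the winner, and $u$ does not beat $y$.

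Suppose that $c\to y$ or $c\tb y$. Then $c$ wins $cy$ and $cty$. The state $ct$ is won by $t$, candidate $y$ does not want to join it, and the entry of $u$ changes nothing. So the entry of $g$ changes the winner: $g$ is unbeaten in $ctg$ and $g\tb t$. Since $t$ wins $X-y$, we must have $u\to g$. Now $c$ wins $cyu$, $cy$ and $cu$, and both $t$ and $g$ are beaten if they join $cyu$. So $cyu$ is rigid. Hence $c\sim y$ and $y\tb c$, and~\eqref{eq:defeats} gives $\In(y)=\{g\}$.

\smallskip\emph{Step 3: $\In(g)=\{u\}$ and $g\tb c$.} Suppose that $c\to g$ or $c\tb g$. Then $c$ wins $cyg$ and $cg$, while $y$ wins $cy$. If $t$ or $u$ joins $cy$ or $cyg$, she is beaten and does not beat the winner, so nothing changes. The only moves that can be improving from these two states are thus those of $g$ from one to the other, and one of the two states is an NE. Hence $c\sim g$ and $g\tb c$.

If $t\to g$, then $t$ wins $ctg$, $ct$, $tg$ and $X-y$, while $X-u\mapsto c$. So $ctg$ is an NE. Therefore $t$ does not beat $g$, and~\eqref{eq:defeats} gives $\In(g)=\{u\}$.

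\smallskip\emph{Step 4.} Candidate $u$ wins $tug$, $tu$ and $ug$, and $c$ does not want to join $tug$. So $u$ does not win $X-c$. There $y$, $t$ and $g$ have one defeat each, so $y\to u$, and all four members have one defeat. The one of highest priority wins. She is not $u$, and she is not $t$ because $u\tb t$. We have the cycle $y\to u\to g\to y$, and both $y$ and $g$ are tied with $c$ and have priority over her. If $X-c\mapsto y$, then $y$ wins $yug$, $yuc$ and $yut$, so $yu$ is rigid. If $X-c\mapsto g$, then $g$ wins $gyu$, $gyc$ and $gyt$, so $gy$ is rigid. This contradiction ends the proof. \qed
\end{proof}

\end{document}
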